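# Exact spectral asymptotics and iteration counts for IETI-DP solvers on planar multipatch domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of the dual-primal isogeometric tearing and interconnecting (IETI-DP) method is known to be $O(\log^2(H/h))$, with a constant that depends on the geometrical mappings in an unspecified way. We determine the leading term. We consider a fixed, conforming, regularly parametrized planar multipatch domain, a patchwise constant diffusion coefficient, and splines of fixed degree on quasi-uniform matching meshes. The primal variables are the vertex values, with or without edge averages, and the scaling weights are fixed constants on each interface. We prove that the $j$-th largest eigenvalue of the preconditioned system is $\sigma_j^2\log^2(H/h)+O(\log(H/h))$, uniformly in $j$. The numbers $\sigma_j$ depend on the mappings only through the corner angles, and not on the degree or smoothness of the splines. For the coefficient scaling, this gives the leading term of the condition number. If there is an interior vertex, we also show that the worst-case number of conjugate gradient iterations, for a fixed tolerance and in exact arithmetic, has the exact order $\sqrt{\log(H/h)}$.

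## 1 Introduction

Isogeometric Analysis (IgA), proposed in [1], discretizes a partial differential equation with the splines that describe the domain. Realistic domains consist of several patches. The IETI-DP method of [2] uses them as the subdomains of a FETI-DP solver.

The bound $C(1+\log(H/h))^2$ for the condition number of FETI-DP goes back to Mandel and Tezaur [3]. Here $H$ is the subdomain diameter and $h$ the mesh size. For splines, it was proved in [4] for the BDDC preconditioner, which has essentially the same spectrum [5, 6]. Hofer and Langer [7] extended it to domains in which every patch has its own geometrical mapping. Schneckenleitner and Takacs [8] obtained the bound $Cp(1+\log p+\log(H/h))^2$, which is explicit in the degree $p$. The exponent 2 is sharp for finite element model problems, see Brenner and Sung [9] and, for FETI-DP, Brenner [10]. For regular arrays of squares, condition numbers were computed by local Fourier analysis in [11]. We are not aware of a result that identifies the leading constant or the asymptotics of the individual eigenvalues.

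In the setting of [7], the patches are dictated by the geometry and only the mesh is refined. This suggests two questions. Which features of the mappings does the solver see as $h\to0$? And does the number of iterations really grow like $\log(H/h)$, as the condition number suggests?

The goal of this paper is to answer both questions in two dimensions. We fix the domain and the degree, impose Assumptions 1–3 below, and use primal vertex values with or without edge averages. With $L=\log(H/h)+O(1)$, the results are as follows.

* The $j$-th largest eigenvalue is $\sigma_j^2L^2+O(L)$, uniformly in $j$ (Theorem 1). The $\sigma_j$ come from a problem on a metric graph, which sees the mappings only through their corner angles. With edge averages, they are given by one small matrix eigenvalue problem per vertex.
* For the coefficient scaling, the condition numbers of IETI-DP and BDDC are $\sigma_1^2L^2+O(L)$ (Corollary 1). For the Dirichlet Laplacian on $n\times n$ squares with edge averages, $\sigma_1^2=4/\pi^4$. With vertex values alone, $\sigma_1^2$ tends to $16/\pi^4$ as $n\to\infty$.
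* In exact arithmetic, the preconditioned conjugate gradient (PCG) method reaches a fixed tolerance in $O(\sqrt L)$ steps. If there is an interior vertex, this order is attained in the worst case (Theorem 2).

The case $p=1$ is included, so the results also apply to bilinear finite elements. The proofs use logarithmic polar coordinates, which are classical in the study of corner singularities [12]. They turn each corner into a long strip, and the passage from strips to a graph is modelled on the spectral theory of thin networks [13]. Test functions that vary on a logarithmic scale near a vertex also underlie the lower bounds in [9, 10].

Our model problem is posed in a bounded Lipschitz domain $\Omega\subset\mathbb R^2$ with Dirichlet boundary $\Gamma_D$ and Neumann boundary $\Gamma_N$. We seek $u\in H^1(\Omega)$, vanishing on $\Gamma_D$, such that
$$
a(u,y):=\int_\Omega\alpha\nabla u\cdot\nabla y\,dx=\int_\Omega fy\,dx+\int_{\Gamma_N}g_Ny\,ds
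$$
for all $y\in H^1(\Omega)$ that vanish on $\Gamma_D$.

Section 2 describes the discretization and collects some tools. Section 3 recalls the IETI-DP method and analyses its spectrum. Section 4 treats the iteration count, Section 5 evaluates the constants in examples, and Section 6 contains concluding remarks.

## 2 Preliminaries on multipatch isogeometric analysis

### 2.1 Multipatch geometries

Let $Q=(0,1)^2$, and let $\Omega$ be decomposed into $N\ge2$ non-overlapping patches $\Omega^{(k)}=G^{(k)}(Q)$.

**Assumption 1.** Each $G^{(k)}$ is bi-Lipschitz on $\overline Q$ and of class $C^2$ near the four corners. Two closed patches meet in a common side, in a common vertex, or not at all. On a common side, called an *interface*, the two parametrizations agree up to orientation. Every other side belongs entirely to $\Gamma_D$ or to $\Gamma_N$, and there is at least one Dirichlet side. The coefficient $\alpha$ equals a constant $\alpha^{(k)}>0$ on $\Omega^{(k)}$.

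A *corner* is a pair $c=(k,v)$ of a patch and one of its vertices. We write $\theta_c\in(0,\pi)$ for its angle in the physical domain and set $\alpha_c=\alpha^{(k)}$. A corner is *clamped* if one of its two sides is a Dirichlet side. It is *active* if neither of them is a Neumann side.

### 2.2 Isogeometric discretization

**Assumption 2.** On each patch we use tensor product B-splines of a fixed degree $p\ge1$, with open knot vectors and interior multiplicities at most $p$. The knot vectors match on the interfaces. All non-empty knot spans have length between $h/C_Q$ and $h$, where $C_Q$ is fixed.

From now on $h$ is measured in the parameter domain, so $1/h$ plays the role of $H/h$. We identify functions on a patch with their pull-backs to $Q$. The space $V_h^{(k)}$ consists of the splines on patch $k$ that vanish on its Dirichlet sides. For functions that are only patchwise in $H^1$, the form $a$ is the sum of the patch integrals. Then $a(u,u)$ is equivalent to $\sum_k|u^{(k)}|^2_{H^1(Q)}$.

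The generic constant $C$ may depend on the multipatch domain, the boundary conditions, $\alpha$, $p$ and $C_Q$. It never depends on $h$, on an eigenvalue index, or on a tolerance. Throughout, $h$ is sufficiently small in terms of the same data.

### 2.3 Coordinates at the corners

Let $\xi_c\in\overline Q$ be the parameter point of the corner $c=(k,v)$. The affine map $\xi\mapsto\nabla G^{(k)}(\xi_c)(\xi-\xi_c)$ takes a neighbourhood of $\xi_c$ in $Q$ to a sector of opening $\theta_c$. In this sector we write the radius as $r_0e^{-t}$ and the polar angle as $\varphi\in(0,\theta_c)$.

We choose one small $r_0$ for all corners, so that the four sets $\Sigma_c=\{t>0\}\subset Q$ of a patch have disjoint closures and $G^{(k)}$ is $C^2$ on them. Removing them from $Q$ leaves a connected Lipschitz domain $Q_0=Q_0^{(k)}$. On an interface, both adjacent patches assign the same value of $t$ to a point, because their parametrizations agree there.

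The Dirichlet integral is conformally invariant, and $\nabla G^{(k)}(\xi)-\nabla G^{(k)}(\xi_c)=O(e^{-t})$. Hence the energy of $u$ on any part of $\Sigma_c$ is
$$
\alpha_c\iint A_c\nabla_{t,\varphi}u\cdot\nabla_{t,\varphi}u\,dt\,d\varphi,
\qquad \gamma_0^{-1}I\le A_c\le\gamma_0I,\qquad\gamma_0(t)=1+C_0e^{-t}. \tag{1}
$$

Let $d(\xi)$ be the distance from $\xi$ to the nearest corner of $Q$. It is comparable to $e^{-t}$ on $\Sigma_c$. We define $L$ by $r_0e^{-L}=C_1h$, where $C_1$ is fixed so large that each *tip* $\Sigma_c^+=\{t>L\}$ contains the mesh cell at its corner. Thus
$$
L=\log(1/h)+O(1),
$$
with the natural logarithm. Changing $L$ by $O(1)$ does not affect our theorems.

### 2.4 Approximation properties

We use a spline version of the Scott–Zhang operator [14]. For a cell $K$, let $\widetilde K$ be the union of the supports of the B-splines that do not vanish on $K$.

**Lemma 1.** *On each patch there is a linear projector $\Pi$ from $H^1(Q)$ onto the spline space with the following properties.*

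1. *If $u$ coincides with a spline on all non-Neumann sides, then $\Pi u=u$ on these sides.*
2. *If $u$ is constant on each corner cell, then $\Pi u$ has the same vertex values as $u$. Its trace on a non-Neumann side $E$ is then a linear function of $u|_E$, which is the same for both patches if $E$ is an interface.*
3. *For $m\in\{0,1\}$, $n\in\{1,2\}$ and $r\in\{2,\infty\}$,*
$$
|u-\Pi u|_{W^{m,r}(K)}\le Ch^{n-m}|u|_{W^{n,r}(\widetilde K)}. \tag{2}
$$

*Proof.* To each B-spline we assign a knot span of a non-Neumann side on which it does not vanish, if there is one. Otherwise we assign a cell of its support. On an interface we use the same spans for both patches, except possibly for the vertex functions.

The B-splines that do not vanish on the assigned set form a polynomial basis there. We define the coefficient of $\Pi u$ by integrating $u$ against the corresponding element of the $L^2$-dual basis. This gives a projector with properties 1 and 2. By scaling and Assumption 2, each coefficient is bounded by $C$ times the mean of $|u|$ over the assigned set. Since $\Pi$ reproduces affine functions, (2) follows from the scaled trace inequality and the Bramble–Hilbert lemma. ∎

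We write $\operatorname{av}_E$ for the average over an interface $E$ with respect to physical arc length. Apply $\Pi$ to a fixed nonnegative smooth bump at the midpoint of $E$, with the same trace from both patches, and normalize. This gives a spline $b_E$ on each of the two patches, with a common trace on $E$. It vanishes on all other sides and satisfies
$$
\operatorname{av}_Eb_E=1,\qquad|\nabla b_E|\le C,\qquad|b_E|\le Cd. \tag{3}
$$

## 3 The IETI-DP method and the analysis of its spectrum

### 3.1 Primal constraints and preconditioning

We follow the notation of [7]. Let $W^{(k)}$ be the space of traces of $V_h^{(k)}$ on the interfaces, and let $W=\prod_kW^{(k)}$. The block diagonal Schur complement $S$ defines the seminorm
$$
|w|_S^2=\min\Big\{a(u,u):u\in\textstyle\prod_kV_h^{(k)}\text{ has trace }w\Big\}.
$$
The minimizer is the discrete harmonic extension of $w$. The continuous elements of $W$ form the subspace $\widehat W$. We consider two intermediate spaces $\widetilde W$.

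* *Algorithm A:* the values agree at every shared vertex, including those on $\partial\Omega$.
* *Algorithm C:* in addition, the averages agree on every interface.

On both spaces $|\cdot|_S$ is a norm. We use superscripts $A$ and $C$ where needed, and set $\chi=1$ for Algorithm A and $\chi=0$ for Algorithm C.

Let $B$ be the jump operator, and let $\widetilde B$ and $\widetilde S$ be the restrictions of $B$ and $S$ to $\widetilde W$. The IETI-DP method applies PCG to $F=\widetilde B\widetilde S^{-1}\widetilde B^T$, acting on multipliers modulo $\ker\widetilde B^T$. The scaled Dirichlet preconditioner is $M_{sD}^{-1}=B_DSB_D^T$, where $B_D$ is the weighted jump operator.

**Assumption 3.** On the interface $E$ between patches $k$ and $l$, the scaling weights are fixed constants $\delta_E^{(k)},\delta_E^{(l)}\ge0$ with sum one.

This includes the multiplicity scaling $\delta_E^{(k)}=1/2$ and the coefficient scaling $\delta_E^{(k)}=\alpha^{(k)}/(\alpha^{(k)}+\alpha^{(l)})$. For $w\in\widetilde W$, the operator $P_D=B_D^TB$ is given by
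$$
(P_Dw)^{(k)}=\delta_E^{(l)}\big(w^{(k)}-w^{(l)}\big)\quad\text{on }E. \tag{4}
$$
It is a projection of $\widetilde W$ with kernel $\widehat W$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $M_{sD}^{-1}F$, continued by zeros to an infinite sequence. A cyclic permutation of the factors shows that $\widetilde S^{-1}P_D^TSP_D$ has the same nonzero eigenvalues. Hence *the numbers $\sqrt{\lambda_j}$ are the singular values of $P_D$ on $(\widetilde W,|\cdot|_S)$*. The nonzero ones are at least 1, because $P_D$ is a projection. We write $\lambda_{\min}$ for the smallest nonzero eigenvalue.

The BDDC operator $M_{BDDC}^{-1}\widehat S$ has the same eigenvalues as $M_{sD}^{-1}F$, except that the eigenvalue 1 may have a larger multiplicity [5, 6].

### 3.2 The limit problem

Consider vectors $x=(x_c)$, indexed by the corners, that vanish at all clamped corners. For a non-Neumann side $E$ of $c=(k,v)$, set
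$$
J_{c,E}\,x=\begin{cases}\delta_E^{(l)}\big(x_c-x_{(l,v)}\big)&\text{if $E$ is the interface with patch $l$,}\\0&\text{if $E$ is a Dirichlet side.}\end{cases}
$$
If $c$ is active and has the sides $E$ and $E'$, we define
$$
(Tx)_c=\sqrt{\alpha_c/\theta_c}\,\big(J_{c,E}\,x-J_{c,E'}\,x\big).
$$
Otherwise $(Tx)_c=0$. The matrix $T$ only couples corners at the same vertex.

**Definition 1.** For a vertex $v$, let $\mu_{v,i}$ be the eigenvalues of the quadratic form $\sum_{c\text{ at }v}(Tx)_c^2$ with respect to the inner product
$$
\langle x,y\rangle_v=\sum_{c\text{ at }v}\alpha_c\theta_c\,x_cy_c .
$$
We set $\mu=\max_{v,i}\mu_{v,i}$ (zero if there are no eigenvalues) and $\tau=\pi^{-1}\sum_{v,i}\sqrt{\mu_{v,i}}$.

**Definition 2.** For any length $L>0$, the space $X^A(L)$ consists of all families $U=(U_c)$ of functions in $H^1(0,L)$ such that

* $U_c=0$ if $c$ is clamped,
* $U_c(0)$ depends only on the patch of $c$,
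* $U_c(L)$ depends only on the vertex of $c$.

The subspace $X^C(L)$ is defined by $U(0)=0$. Both spaces carry the norm
$$
\|U\|_X^2=\sum_c\alpha_c\theta_c\int_0^L|U_c'|^2dt .
$$
We denote by $\sigma_1\ge\sigma_2\ge\dots$ the singular values of the compact operator $U\mapsto TU$ from $X(1)$ to $L^2(0,1)$.

Thus $U$ lives on a metric graph whose nodes are the patches and the vertices, and whose edges are the corners. This graph is connected and has a clamped edge, so $\|\cdot\|_X$ is a norm. By scaling, the singular values on $X(L)$ are $\sigma_jL$. Below, $\|\cdot\|$ without a subscript is an $L^2$-norm.

Let $x_{v,i}$ be $\langle\cdot,\cdot\rangle_v$-orthonormal eigenvectors belonging to the $\mu_{v,i}$. If no corner at $v$ is clamped, the constant vector has eigenvalue zero, and we give it the index $i=0$. All other eigenvectors have indices $i\ge1$.

**Proposition 1.** *If $\mu=0$, all $\sigma_j$ vanish. If there is an interior vertex, then $\mu>0$ for every choice of the weights. For $\mu>0$ the following hold.*

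1. *The $\sigma_j^C$ are the positive numbers among $\sqrt{\mu_{v,i}}/(\pi n)$, $n=1,2,\dots$, in non-increasing order. In particular, $\sigma_1^C=\sqrt\mu/\pi$ and $\sigma_j^C\le\tau/j$.*
2. *We have $\sqrt\mu/\pi\le\sigma_1^A\le2\sqrt\mu/\pi$.*
3. *Let $\sigma>\sqrt\mu/\pi$ and $\omega_{v,i}=\sqrt{\mu_{v,i}}/\sigma$. Then $\sigma\ge\sigma_1^A$ if and only if*
$$
\sum_v\sum_{i\ge1}\omega_{v,i}\cot\omega_{v,i}\,\langle x_{v,i},x\rangle_v^2\ge0 \tag{5}
$$
*for all $x$ that depend only on the patch and vanish on patches with a Dirichlet side. Here $0\cot0=1$.*

*Proof.* The first statement is clear. At an interior vertex, we have $J_{c,E}\,x=x_c-\bar x_E$, where $\bar x_E$ is a convex combination of the two entries adjacent to $E$. If $T$ vanished at this vertex, all functionals $x\mapsto\bar x_E$ would coincide. At least three interfaces meet there, since all angles are less than $\pi$, so no corner is adjacent to all of them. The common functional would therefore be zero, although it equals one on the vector $(1,\dots,1)$. Hence $\mu>0$.

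Now write $U=\sum y_{v,i}(t)\,x_{v,i}$ on $(0,1)$. Then
$$
\|U\|_X^2=\sum\|y_{v,i}'\|^2,\qquad\|TU\|^2=\sum\mu_{v,i}\|y_{v,i}\|^2,
$$
and the vertex condition means that $y_{v,i}(1)=0$ for $i\ge1$.

For Algorithm C we also have $y_{v,i}(0)=0$, and expansion in sines gives the singular values in 1. At most $\tau/\sigma$ of them are $\ge\sigma$, so $\sigma_j^C\le\tau/j$. Statement 2 follows from $X^C\subset X^A$ and from $\|y\|\le(2/\pi)\|y'\|$ for $y(1)=0$.

For 3, we minimize $\|U\|_X^2-\sigma^{-2}\|TU\|^2$ subject to $U(0)=x$. The components with $i=0$ contribute zero. For $0\le\omega<\pi$, the minimum of $\|y'\|^2-\omega^2\|y\|^2$ with $y(1)=0$ and $y(0)$ prescribed is $\omega\cot\omega\,y(0)^2$. This gives (5). ∎

### 3.3 Comparison of the two problems

The first lemma passes from splines to the graph. It must not lose a constant factor in the norm. We achieve this by lengthening the edges of the graph by a bounded amount.

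**Lemma 2.** *There are $L'\in[L,L+C]$ and a linear map $R:\widetilde W\to X(L')$ such that, whenever $|w|_S=1$,*
$$
\|Rw\|_X\le1,\qquad|P_Dw|_S\le\big(\|TRw\|^2+C\chi L\big)^{1/2}+C .
$$

*Proof.* Let $u$ be the discrete harmonic extension of $w$, so that $a(u,u)=1$.

*Step 1: profiles.* For $0\le t\le L$, let $m_c(t)$ be the mean of $u(t,\cdot)$ over $(0,\theta_c)$. For clamped corners we set $m_c=0$ instead. Let $\gamma=\gamma_0+e^{-t}$ and
$$
\mathcal D=\sum_k\int_Qd\,|\nabla u^{(k)}|^2+\sum_c\int_{\Sigma_c^+}|\nabla u|^2 .
$$
Since $\gamma_0^{-1}-\gamma^{-1}\ge C^{-1}e^{-t}$, (1) and the Cauchy–Schwarz inequality give
$$
\sum_c\alpha_c\theta_c\int_0^L\gamma^{-1}|m_c'|^2dt+C^{-1}\mathcal D\le1. \tag{6}
$$

Let $\hat u_k$ be the mean of $u^{(k)}$ over $Q_0$. We put $\bar u_k=\hat u_k$ if Algorithm A is used and patch $k$ has no Dirichlet side. In all other cases we put $\bar u_k=0$. We claim that, for $c=(k,v)$,
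$$
\|u^{(k)}-\bar u_k\|^2_{L^2(Q_0)}+|m_c(0)-\bar u_k|^2\le C\mathcal D, \tag{7}
$$
$$
\int_{\Sigma_c^+}\frac{|u-u(v)|^2}{d^2}+|m_c(L)-u(v)|^2\le C\mathcal D. \tag{8}
$$
For clamped corners, the terms containing $m_c$ vanish.

Since $1/d$ is integrable, the trace and Poincaré inequalities in $W^{1,1}(Q)$ give, for every side $E$,
$$
\|u^{(k)}-\hat u_k\|_{L^1(E)}\le C\|\nabla u^{(k)}\|_{L^1(Q)}\le C\mathcal D^{1/2}.
$$
Hence $\hat u_k^2\le C\mathcal D$ on patches with a Dirichlet side. For Algorithm C, we also get $|\hat u_k-\hat u_l|^2\le C\mathcal D$ across each interface. By connectedness, $\hat u_k^2\le C\mathcal D$ then holds for all $k$. In every case $|\hat u_k-\bar u_k|^2\le C\mathcal D$, and (7) follows from the Poincaré and trace inequalities on $Q_0$.

On the corner cell, $u$ is a polynomial, and the inverse inequality gives $|u-u(v)|\le C(d/h)\mathcal D^{1/2}$. The tip has a fixed shape and diameter $O(h)$, and the corner cell covers at least a fixed fraction of it. Poincaré's inequality therefore yields $\|u-u(v)\|^2_{L^2(\Sigma_c^+)}\le Ch^2\mathcal D$. Now (8) follows from the scaled trace inequality and from $d\ge h/C$ outside the corner cells.

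*Step 2: the map $R$.* Let $L_0$ be a constant and $L'=2L_0+\int_0^L\gamma\,dt$. We define $U=Rw$ by
$$
U_c\Big(L_0+\int_0^t\gamma\Big)=m_c(t),\qquad U_c(0)=\bar u_k,\qquad U_c(L')=u(v),
$$
with $U_c$ affine on the two end intervals of length $L_0$. Then $U\in X(L')$. The middle interval contributes the first term of (6) to $\|U\|_X^2$. By (7) and (8), the end intervals contribute at most $C\mathcal D/L_0$. For a sufficiently large $L_0$, we obtain
$$
\|Rw\|_X\le1,\qquad\int_0^L\gamma\,|Tm|^2dt\le\|TRw\|^2. \tag{9}
$$

*Step 3: splitting of $u$.* Replace $m_c$ by $\bar u_k$ for $t\le1$ and by $u(v)$ for $t\ge L-1$. By (6)–(8), this creates two jumps of bounded size. Convolve the result with a fixed smooth mollifier supported in $(-1,1)$. We obtain a smooth function $\tilde m_c$, equal to $\bar u_k$ for $t\le0$ and to $u(v)$ for $t\ge L$, with
$$
\|\tilde m_c-m_c\|_{L^2(0,L)}+\|\tilde m_c'\|+\|\tilde m_c''\|\le C. \tag{10}
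$$
It vanishes if $c$ is clamped.

Let $\rho^{(k)}$ be $u^{(k)}-\tilde m_c(t)$ on $\Sigma_c$ and $u^{(k)}-\bar u_k$ on $Q_0$. Then
$$
\int_Q\Big(|\nabla\rho^{(k)}|^2+\frac{|\rho^{(k)}|^2}{d^2}\Big)\le C. \tag{11}
$$
On $Q_0$ and on the tips, this follows from (7) and (8). For $0<t<L$, the measure $d^{-2}d\xi$ is comparable to $dt\,d\varphi$. There we use (10) and Poincaré's inequality in $\varphi$, or Friedrichs' inequality if $c$ is clamped.

*Step 4: an extension of $P_Dw$.* Fix a patch $k$. For each of its interfaces $E$, choose a function $\psi_E$, independent of $h$ and smooth on $\overline Q$ away from the corners, such that:

* $\psi_E=1$ on $E$, and $\psi_E=0$ on the other non-Neumann sides;
* in a sector $\Sigma_c$ at an end of $E$, with $\varphi$ measured from $E$, we have $\psi_E=1-\varphi/\theta_c$ if $c$ is active, and $\psi_E=1$ otherwise;
* $\psi_E=0$ in the two remaining sectors.

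Such a function is obtained with a partition of unity. It is bounded, and $|\nabla\psi_E|\le C/d$.

Let $l$ be the neighbour across $E$, and let $I_E$ be the symmetry of the square with $G^{(l)}\circ I_E=G^{(k)}$ on $E$. Let $g_E$ equal $\tilde m_{(k,v)}(t)-\tilde m_{(l,v)}(t)$ in the sector at each end $v$ of $E$, and $\bar u_k-\bar u_l$ on the rest of $Q$. Set
$$
\Phi=\sum_E\delta_E^{(l)}\psi_E\,g_E,\qquad
\Psi=\sum_E\delta_E^{(l)}\psi_E\big(\rho^{(k)}-\rho^{(l)}\circ I_E\big).
$$
By (4), $\Phi+\Psi$ equals $(P_Dw)^{(k)}$ on the interfaces and vanishes on the Dirichlet sides. By Lemma 1, so does $\Pi(\Phi+\Psi)$. Doing this on every patch and using (2), we find
$$
|P_Dw|_S\le a(\Phi,\Phi)^{1/2}+C\sum_k\big(h|\Phi|_{H^2(Q)}+|\Psi|_{H^1(Q)}\big). \tag{12}
$$

By (11), $|\Psi|_{H^1(Q)}\le C$. In the sectors at the ends of $E$, the function $g_E$ vanishes for $t\ge L$. Hence (10) gives $g_E(t)^2\le C(L-t)$ for $0\le t\le L$. In particular, $|\bar u_k-\bar u_l|^2\le C\chi L$. It follows that
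$$
|\Phi|^2_{H^2(Q)}\le CL+C\sum\int_0^Le^{2t}\big(g_E^2+g_E'^2+g_E''^2\big)dt\le Ce^{2L}\le Ch^{-2},
$$
where the sum runs over the interfaces of the patch and their ends.

Finally, the choice of $\psi_E$ gives $\alpha_c\int_0^{\theta_c}|\partial_\varphi\Phi|^2d\varphi=(T\tilde m)_c^2$ in every sector. The $t$-derivatives of $\Phi$ have bounded energy by (10), and $Q_0$ contributes at most $C\chi L$. Therefore (1) yields
$$
a(\Phi,\Phi)\le\int_0^L\gamma\,|T\tilde m|^2dt+C+C\chi L .
$$
Together with (9), (10) and (12), this proves the lemma. ∎

The second lemma passes from the graph to splines. Note that $\sigma_j\le C$ by Proposition 1.

**Lemma 3.** *Suppose that $s:=\sigma_jL\ge1$. Let $Y\subset X(L)$ be the span of the first $j$ right singular functions of $T$. There is a linear map $Z:Y\to\widetilde W$ such that, whenever $\|U\|_X=1$,*
$$
|ZU|_S^2\le1+C/s,\qquad|P_DZU|_S\ge\big(s^2-C-C\chi L\big)_+^{1/2}-C .
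$$

*Proof. Step 1: the elements of $Y$ vary slowly.* Let $U_1,\dots,U_j$ be orthonormal singular functions with singular values $s_i\ge s$. Testing the eigenvalue equation with compactly supported functions gives $U_i''=-s_i^{-2}\mathcal NTU_i$, where $\mathcal N$ is a constant matrix of bounded norm.

Let $U=\sum a_iU_i$ with $\sum a_i^2=1$. Since the $TU_i$ are orthogonal,
$$
\|U''\|\le C\Big(\sum a_i^2s_i^{-2}\Big)^{1/2}\le\frac Cs,\qquad
\|U'''\|\le C\Big\|\sum a_is_i^{-2}U_i\Big\|_X\le\frac C{s^2}.
$$
We apply $\sup|y|^2\le L^{-1}\|y\|^2+2\|y\|\|y'\|$ to $U'$ and $U''$. Since $1\le s\le CL$, the number $M=\sup(|U'|+|U''|)$ satisfies
$$
M^2\le C/s. \tag{13}
$$

*Step 2: construction.* Let $\Lambda^{(k)}$ be $U_c(\min\{t,L\})$ on $\Sigma_c$, and the common value $U_c(0)$ on $Q_0$. This function is Lipschitz continuous, constant on the corner cells, and zero on the Dirichlet sides. Set
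$$
u^{(k)}=\Pi\Lambda^{(k)}-(1-\chi)\sum_E\operatorname{av}_E(\Pi\Lambda^{(k)})\,b_E,
$$
where the sum runs over the interfaces of the patch. By Lemma 1, the trace $ZU$ of $u$ belongs to $\widetilde W$.

We have $|\nabla\Lambda|\le CM/(d+h)$ almost everywhere, and $|\nabla^2\Lambda|\le CM/(d+h)^2$ for $0<t<L$. We claim that $f=u-\Lambda$ satisfies
$$
|f|\le CM\Big(\frac h{d+h}+d\Big),\qquad|\nabla f|\le CM\Big(\frac h{(d+h)^2}+1\Big). \tag{14}
$$
For $\Pi\Lambda-\Lambda$ we use (2) with $r=\infty$. The case $n=1$ gives the first bound. It also gives the second if $\widetilde K$ meets $\overline{Q_0}$ or a closed tip, since then $d+h\ge1/C$ or $d\le Ch$, respectively. On all other cells we take $n=2$.

For Algorithm C, we have $|\Lambda|\le Mt$ in the sectors and $\Lambda=0$ on $Q_0$. Since $te^{-t}$ is integrable, $|\operatorname{av}_E\Pi\Lambda|\le CM$. By (3), the correction term satisfies (14) as well.

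*Step 3: the energy of $u$.* By (1), $a(\Lambda,\Lambda)\le1+CM^2$. By (14),
$$
\int_Q\big(|\nabla\Lambda||\nabla f|+|\nabla f|^2\big)\le CM^2\int_Q\Big(\frac h{(d+h)^3}+\frac1{d+h}\Big)\le CM^2 .
$$
Hence (13) gives $|ZU|_S^2\le a(u,u)\le1+C/s$.

*Step 4: the energy of $P_DZU$.* Let $z$ be the discrete harmonic extension of $P_DZU$. Consider an active corner $c$ and $0<t<L$. By (4) and (14), the value of $z$ on a side $E$ of $c$ is
$$
J_{c,E}\,U(t)+O\big(M(e^{t-L}+e^{-t})\big).
$$
The error term is bounded in $L^2(0,L)$. We keep only the $\varphi$-derivative in (1) and use $\theta_c\int|\partial_\varphi z|^2d\varphi\ge|z(t,\theta_c)-z(t,0)|^2$. This gives
$$
|P_DZU|_S\ge\Big(\int_0^L\gamma_0^{-1}|TU|^2dt\Big)^{1/2}-C .
$$

Now $\gamma_0^{-1}\ge1-C_0e^{-t}$, $\|TU\|\ge s$, and $|TU(t)|\le|TU(0)|+CMt$. So the integral is at least $s^2-C-C|TU(0)|^2$. For Algorithm C, $TU(0)=0$. For Algorithm A, the vertex condition gives $TU(L)=0$, and hence $|TU(0)|^2\le CL$. ∎

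The condition number also involves the lower end of the spectrum.

**Lemma 4.** *For the coefficient scaling, $1\le\lambda_{\min}\le1+CL^{-2}$.*

*Proof.* Choose an interface $E$, between patches $k$ and $l$, and one of its ends. In both adjacent sectors we measure $\varphi$ from $E$. Let $\theta_0$ be the smaller of the two angles. Fix a smooth real function $\zeta$ with compact support in $(0,1)\times[0,\theta_0)$ and $\zeta(\cdot,0)\not\equiv0$. Define real functions $g$ and $g^*$ by
$$
g+ig^*=\zeta(t-\log L,\varphi)\,e^{iL(t+i\varphi)} .
$$

The quantity $\|\nabla g\|^2$ is comparable to $L$. By the Cauchy–Riemann equations, $\nabla g$ differs from the divergence-free field $(\partial_\varphi g^*,-\partial_tg^*)$ only by terms containing $\nabla\zeta$. These have $L^2$-norm $O(L^{-1/2})$. Integration by parts therefore gives
$$
\Big|\iint\nabla g\cdot\nabla y\,dt\,d\varphi\Big|\le CL^{-1/2}\|\nabla y\|\qquad\text{if }y=0\text{ for }\varphi=0. \tag{15}
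$$

Regard $g$ as a function on each of the two patches, and set $g_h=\Pi g-\operatorname{av}_E(\Pi g)\,b_E$. We have $|g|_{H^2(Q)}\le CL^3$. Moreover, $\Pi g$ is bounded and its support has diameter $O(1/L)$, so $|\operatorname{av}_E\Pi g|\le C/L$. By (2) and (3), $|g-g_h|_{H^1(Q)}\le C/L$.

Let $z$ be $\delta_E^{(l)}g_h$ on patch $k$, $-\delta_E^{(k)}g_h$ on patch $l$, and zero elsewhere. Then $a(z,z)\ge L/C$. The trace $w$ of $z$ lies in $\widetilde W$ and satisfies $P_Dw=w$.

Let $y\in\prod_kV_h^{(k)}$ be continuous across the interfaces. We have $\alpha^{(k)}\delta_E^{(l)}=\alpha^{(l)}\delta_E^{(k)}$, and $A_c=I+O(1/L)$ on the support of $g$. Applying (15) to $y^{(k)}-y^{(l)}$, we obtain $|a(z,y)|\le CL^{-1/2}a(y,y)^{1/2}$. Hence
$$
a(z-y,z-y)\ge a(z,z)-C/L\ge(1-CL^{-2})\,a(z,z).
$$

The minimum of the left side over $y$ is $|w_0|_S^2$, where $w_0$ is the component of $w$ orthogonal to $\widehat W=\ker P_D$. Since $|P_Dw_0|_S^2=|w|_S^2\le a(z,z)$, the claim follows. ∎

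### 3.4 Eigenvalue and condition number estimates

**Theorem 1.** *Under Assumptions 1–3, Algorithms A and C satisfy*
$$
\big|\lambda_j-\sigma_j^2L^2\big|\le CL\qquad\text{for all }j\ge1,
$$
*with $\sigma_j=\sigma_j^A$ and $\sigma_j=\sigma_j^C$, respectively. For Algorithm C we have the stronger estimate*
$$
\Big|\sqrt{\lambda_j^C}-\sigma_j^CL\Big|\le C\qquad\text{for all }j\ge1. \tag{16}
$$

*Proof.* Let $s=\sigma_jL$, so that $s\le CL$. Consider those $w$ for which $Rw$ is orthogonal to the first $j-1$ singular functions in $X(L')$. They form a subspace of codimension at most $j-1$, on which $\|TRw\|\le\sigma_jL'|w|_S$. Lemma 2 and the min-max principle give
$$
\sqrt{\lambda_j}\le(s^2+C\chi L)^{1/2}+C .
$$
This implies both upper bounds.

The lower bounds are trivial unless $s^2$ exceeds a large constant multiple of $1+\chi L$. In that case, Lemma 3 shows that $Z$ is injective. The max-min principle on the $j$-dimensional space $ZY$ gives
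$$
\sqrt{\lambda_j}\ge\frac{(s^2-C-C\chi L)^{1/2}-C}{(1+C/s)^{1/2}} .
$$
For $\chi=0$, the right side is at least $s-C$. In both cases its square is at least $s^2-CL$. ∎

Combining Theorem 1 with Lemma 4 gives the condition number.

**Corollary 1.** *Under Assumptions 1 and 2, with the coefficient scaling and Algorithm A or C, both $\kappa(M_{sD}^{-1}F)$ and $\kappa(M_{BDDC}^{-1}\widehat S)$ are equal to $\sigma_1^2L^2+O(L)$. For Algorithm C, $\sigma_1^2=\mu/\pi^2$.*

**Remark 1.** The proof of Theorem 1 uses only that the weights lie in $[0,1]$, so its constant does not depend on them. The theorem therefore also covers weights that are constant on each interface but change with $h$, provided $\sigma_j$ is computed from the current weights. An example is the modified stiffness scaling analysed in [7].

## 4 The number of PCG iterations

For $0<\varepsilon<1$, let $\mathrm{It}(\varepsilon)$ be the least number of PCG steps, in exact arithmetic, that reduces the $F$-norm of every initial error by the factor $\varepsilon$. By a theorem of Greenbaum [15], this is the least degree of a polynomial $q$ with $q(0)=1$ and $|q|\le\varepsilon$ on the spectrum.

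The condition number alone gives $\mathrm{It}(\varepsilon)=O(L\log(2/\varepsilon))$. Theorem 1 shows that few eigenvalues are large. They can be removed one by one, a classical device for outlying eigenvalues [16]. In this section, the constants and the smallness of $h$ may also depend on the weights.

**Theorem 2.** *Under Assumptions 1–3, Algorithms A and C satisfy*
$$
\mathrm{It}(\varepsilon)\le\sqrt{2\tau L\log(2/\varepsilon)}+C\log(2/\varepsilon).
$$
*If $\mu>0$, in particular if there is an interior vertex, they also satisfy*
$$
\mathrm{It}(\varepsilon)\ge C^{-1}(1-\varepsilon)\sqrt L .
$$

*Proof.* Let $n_\Gamma$ be the number of interfaces. The space $\widetilde W^C$ has codimension at most $n_\Gamma$ in $\widetilde W^A$. By the min-max principle,
$$
\lambda^C_{j+n_\Gamma}\le\lambda^A_{j+n_\Gamma}\le\lambda_j^C. \tag{17}
$$

*Upper bound.* Let $\eta=\log(2/\varepsilon)$. By (16), (17) and Proposition 1, both algorithms satisfy $\lambda_{j+n_\Gamma}\le\beta^2$, where $\beta=\tau L/j+C>1$.

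Take the product of the factors $1-\lambda/\lambda_i$ over all nonzero $\lambda_i$ with $i<j+n_\Gamma$. It vanishes at these eigenvalues and has modulus at most one at the others. Multiply it by the Chebyshev polynomial of degree $n=\lceil\beta\eta/2\rceil$ for the interval $[1,\beta^2]$, normalized to one at zero. The result is bounded by $2e^{-2n/\beta}\le\varepsilon$ on the spectrum. Hence
$$
\mathrm{It}(\varepsilon)\le j+n_\Gamma+\frac{\tau L\eta}{2j}+C\eta .
$$
The choice $j=1+\lfloor\sqrt{\tau L\eta/2}\rfloor$ gives the claim.

*Lower bound.* Put $r=\sqrt L$. We first show that there is a constant $C_2$ such that
$$
\text{for each }x\in[0,r],\text{ the interval }(x,x+C_2]\text{ contains some }\sqrt{\lambda_j}. \tag{18}
$$
The numbers $x_n=\sqrt\mu L/(\pi n)$ occur among the $\sigma_j^CL$. They decrease to zero from $x_1>2r$, and
$$
x_n-x_{n+1}=\frac{\pi x_nx_{n+1}}{\sqrt\mu\,L}\le C\qquad\text{if }x_{n+1}\le2r .
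$$
By (16), for a sufficiently large $C_2$ the interval in (18) contains at least $n_\Gamma+1$ of the numbers $\sqrt{\lambda_j^C}$. By (17), it then also contains one of the $\sqrt{\lambda_j^A}$.

Let $q$ have degree $n\ge1$, with $q(0)=1$ and $|q|\le\varepsilon$ on the spectrum. Consider the even polynomial
$$
g(x)=q(x^2)\,(1-x^2/r^2)^n
$$
of degree $4n$. Let $M\ge1$ be the maximum of $|g|$ on $[-r,r]$.

On $[-r/2,r/2]$ we have $|q(x^2)|\le(4/3)^nM$. Chebyshev's inequality for the growth of polynomials gives $|q(x^2)|\le4^{2n}(4/3)^nM$ on $[-r,r]$. For $0.98\,r\le|x|\le r$, it follows that
$$
|g(x)|\le(0.04\cdot64/3)^nM<M .
$$
So the maximum is attained at some $x^*\in[0,0.98\,r]$.

For small $h$ we have $C_2\le0.01\,r$. By (18), there is a point of $(x^*,x^*+C_2]\subset[0,0.99\,r]$ at which $|g|\le\varepsilon$. On $[0,0.99\,r]$, Bernstein's inequality gives
$$
|g'(x)|\le\frac{4nM}{\sqrt{r^2-x^2}}\le\frac{29\,nM}r .
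$$
Hence $M\le\varepsilon+29\,C_2nM/r$. Since $M\ge1$, we conclude that $n\ge(1-\varepsilon)r/(29\,C_2)$. ∎

## 5 Examples

We evaluate the leading constant in three situations, always with the coefficient scaling.

### 5.1 Homogeneous diffusion coefficient

Let $\nu$ patches meet at an interior vertex with equal angles $\theta=2\pi/\nu$, and let $\alpha=1$. With the corners numbered cyclically, $(Tx)_c=\pm(x_{c+1}-x_{c-1})/(2\sqrt\theta)$. The discrete Fourier transform gives
$$
\mu_{v,i}=\frac{\nu^2}{4\pi^2}\sin^2\frac{2\pi i}\nu,\qquad i=0,\dots,\nu-1 .
$$
For Algorithm C, the limit of $\kappa/\log^2(H/h)$ is the largest of the numbers $\mu_{v,i}/\pi^2$ over all vertices. The present vertex contributes the following value.

| $\nu$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\max_i\mu_{v,i}/\pi^2$ | 0.0173 | 0.0411 | 0.0580 | 0.0693 |

### 5.2 Jumping diffusion coefficient

Let four patches meet at right angles, with alternating coefficients $\alpha_1$ and $\alpha_2$. At this vertex $T$ has rank two. The vectors $(1,0,-1,0)$ and $(0,1,0,-1)$ are eigenvectors, both with the eigenvalue
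$$
\frac4{\pi^2}\cdot\frac{4\alpha_1\alpha_2}{(\alpha_1+\alpha_2)^2}.
$$
A checkerboard jump thus reduces the contribution of the vertex by the ratio of the harmonic to the arithmetic mean of the coefficients.

### 5.3 Dependence on the primal variables

Let $\Omega$ consist of $n\times n$ square patches, with $\alpha=1$ and $\Gamma_D=\partial\Omega$. All corners at boundary vertices are clamped. Hence $\mu=4/\pi^2$, and for every $n\ge2$,
$$
\kappa^C=\frac4{\pi^4}L^2+O(L).
$$

For Algorithm A and $n\ge3$, we use (5) with $\omega=2/(\pi\sigma)$. At each interior vertex, the horizontal and vertical difference vectors have the eigenvalue $4/\pi^2$, and the alternating vector has the eigenvalue zero.

The discrete sine transform on the $(n-2)^2$ inner patches diagonalizes (5). Up to positive factors, the diagonal entries are
$$
1+\omega\cot\omega\,\Big(\cot^2\frac{\pi i_1}{2n-2}+\cot^2\frac{\pi i_2}{2n-2}\Big),\qquad1\le i_1,i_2\le n-2 .
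$$
As $\omega$ increases, the entry with $i_1=i_2=1$ vanishes first. Therefore
$$
\kappa^A=\frac4{\pi^2\omega_n^2}L^2+O(L),
$$
where $\omega_n\in(\pi/2,\pi)$ solves
$$
-\omega_n\cot\omega_n=\frac12\tan^2\frac\pi{2n-2}.
$$
The leading constant is about $0.120$ for $n=3$ and $0.145$ for $n=4$, and it tends to $16/\pi^4\approx0.164$. By Proposition 1, edge averages improve the leading constant by a factor of at most four. This example shows that the bound four is sharp.

## 6 Conclusions

For a fixed planar multipatch domain satisfying Assumptions 1–3, we have determined the leading term of the large eigenvalues of IETI-DP. It is governed by the patch topology, the boundary conditions, the corner angles, the coefficients and the weights. All other features of the mappings, and the degree and smoothness of the splines, enter only the remainder.

If there is an interior vertex, no choice of interfacewise constant weights removes the growth of the largest eigenvalue like $\log^2(H/h)$. Nevertheless, the worst-case number of PCG steps for a fixed tolerance grows only like $\sqrt{\log(H/h)}$ in exact arithmetic.

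These results are asymptotic in $h$, and we have not tracked how the remainders depend on the degree or on the number of patches. Since $\tau$ is a sum over the vertices, Theorem 2 improves on the classical iteration bound only on very fine meshes when there are many patches. Singular parametrizations and three-dimensional domains are not covered.
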